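# When is the lasso a data depth penalty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-based penalties for multitask regression charge each row of the coefficient matrix for its outlyingness relative to a reference distribution. We ask whether this distribution can be chosen so that the halfspace depth penalty is a function of the $l_1$ norm, and hence selects entries within rows. It can, and the same holds for every polyhedral norm. For the $l_1$ norm with $q$ responses, however, the best possible tail index is exponentially small in $q$. In contrast, an explicit stable law with index of order $1/(q^3\log(1/\eta))$ reproduces the $l_1$ norm within a factor $1+\eta$. This saving is possible only if the penalty depends on the signs of the coefficients. For sign-invariant norms we determine the best approximation factor, and the best risk on rows with one non-zero entry, up to absolute constants.

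## 1 Introduction

In multitask regression we observe
$$Y=XB+E,$$
with responses $Y\in\mathbb R^{n\times q}$, $q\ge2$, Gaussian noise $E$ and a sparse coefficient matrix $B\in\mathbb R^{p\times q}$. Majumdar and Chatterjee (2016) proposed to estimate $B$ by solving
$$\min_B\ \operatorname{Tr}\{(Y-XB)^T(Y-XB)\}+\lambda\sum_{j=1}^pD^-(b_j,F).\tag{1.1}$$
Here $b_j$ is the $j$-th row of $B$, and $D^-$ is a decreasing transformation of its depth with respect to a reference distribution $F$. They take $F$ spherically symmetric, so that the penalty is a function of $\|b_j\|_2$. Their Local Approximation by Row-wise Norm (LARN) algorithm linearizes this function.

Such a penalty removes whole rows. Zeros within a row require a separate thresholding step, as in Obozinski et al. (2011). A concave function of $\|b_j\|_1$ would produce both kinds of sparsity (Huang et al., 2009). It is therefore natural to ask whether another choice of $F$ gives such a penalty.

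The known explicit examples point the other way. Massé and Theodorescu (1994) and Chen and Tyler (2004) computed the halfspace depth of $\alpha$-symmetric laws, which for $q\ge3$ give only the $l_r$ norms with $r\ge2$. Nagy et al. (2019) and Bočinec and Nagy (2025) give recent accounts of this class. Dutta et al. (2011) showed that a density which is a decreasing function of the $l_1$ norm does not have $l_1$ depth contours.

The question is also related to Banach envelopes, that is, convex hulls of unit balls, of subspaces of $L_\alpha$ with $\alpha<1$. Kalton (1986) studied when an envelope can be $c_0$, and unconditional bases already play a special role there. Gordon and Kalton (1994) developed the finite-dimensional theory of such spaces. In that work the exponent is fixed and the constants depend on it. Here this dependence is what has to be found.

In this paper we measure the cost of a reference distribution by the order $\alpha$ of its finite moments, and obtain three answers.

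1. The $l_1$ norm is exactly realizable, and the best order is $e^{-\Theta(q)}$.
2. It is realizable within a factor $1+\eta$ at order $c/(q^3\log(1/\eta))$.
3. Among sign-invariant norms realizable at order $\alpha$, the best approximation factor is, up to absolute constants, $1+q/(\sqrt q+\log(1/\alpha))$.

We then derive the consequences for estimation under an orthogonal design. All proofs are in the supplementary material.

## 2 Depth norms

### 2.1 Halfspace depth

For $W\sim F$, the halfspace depth of $b\in\mathbb R^q$ is
$$D(b,F)=\inf_{u\ne0}\mathbb P(u^TW\ge u^Tb).$$
Its upper level sets are convex. We write $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$, and $e_i$ for the coordinate vectors. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.2 Motivation

Majumdar and Chatterjee remark that any norm fits their scheme if $F$ is degenerate and the norm itself is taken as the inverse depth. With halfspace depth, which they use in their experiments, a degenerate $F$ gives only the indicator of a non-zero row. We keep halfspace depth and vary $F$.

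The LARN linearization needs the penalty to be a function of a norm, which need not be Euclidean. We therefore assume the following, with $0<\alpha<1$.

(B1) $D(b,F)=\psi(\|b\|)$ for a norm $\|\cdot\|$ and a continuous function $\psi$ with $\psi(r)<\psi(0)$ for $r>0$.

(B2) $\mathbb E\|W\|_2^\alpha<\infty$.

When such an $F$ exists, we call $\|\cdot\|$ a *depth norm of order $\alpha$*. No symmetry of $F$ is assumed. Lighter tails are covered, since higher moments imply (B2).

**Lemma 2.1.** *(1) Let $\Gamma$ be a measure such that $\Phi(u)=\int|u^T\theta|^\alpha\,\Gamma(d\theta)$ is finite and positive for $u\neq0$. The symmetric $\alpha$-stable law with characteristic function $e^{-\Phi}$ has depth $1-G_\alpha(\|b\|)$, where $G_\alpha$ is the standard symmetric $\alpha$-stable distribution function and*
$$\|b\|=\max\{u^Tb:\Phi(u)\le1\}.\tag{2.1}$$

*(2) Under (B1) and (B2), a constant multiple $\Phi$ of $u\mapsto\mathbb E|u^TW|^\alpha$ satisfies $\Phi(u)\ge\|u\|_*^\alpha$, with equality whenever $u$ is the gradient of $\|\cdot\|$ at some point. In particular (2.1) holds.*

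Part (1) is the computation of Chen and Tyler (2004), written for the star body $\{\Phi\le1\}$ of a general stable law (Molchanov, 2009). It gives a depth norm of every order below $\alpha$. Symmetric stable densities are smooth and unimodal, so the penalty $G_\alpha(r)-1/2$ is bounded, smooth and concave on $[0,\infty)$, with positive slope at zero. This is the shape that LARN requires.

## 3 Depth penalties that select within rows

### 3.1 Polyhedral norms

**Theorem 3.1.** *Let $\|b\|=\max_{j\le N}|v_j^Tb|$ be a norm on $\mathbb R^q$. For every $\alpha\le1/(N\sqrt{q+1})$ there is a symmetric $\alpha$-stable law $F$ such that*
$$D(b,F)=1-G_\alpha(\|b\|)\quad\text{for all }b.$$

The index depends only on the dimension and the number of facets, and not on their positions. The theorem covers the lasso, with $N=2^{q-1}$, as well as the sorted $l_1$ and sparse fused lasso norms.

### 3.2 The exact and approximate lasso

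The *distortion* of a norm is the least $\kappa$ such that some multiple of the norm lies between $\|\cdot\|_1$ and $\kappa\|\cdot\|_1$. Allowing a small distortion improves the index from exponential to polynomial.

Fix $0<\eta\le1/2$ and put $Q=\lceil10/\eta\rceil$. By Bertrand's postulate, choose primes $2=a_1<\dots<a_q$ with $Qa_i\le a_{i+1}\le2Qa_i$. Set $P_j=a_1\cdots a_j$ and $M_i=\prod_{j<i}(a_i/a_j)$. For $u\in\mathbb R^q$ define
$$f_u(x)=u_q+\sum_{j=1}^q\frac{u_jx^j}{P_j},\qquad \Phi(u)=\frac1q\sum_{i=1}^q\frac{|f_u(a_i)|^\alpha+|f_u(-a_i)|^\alpha}{(2M_i)^\alpha}.\tag{3.1}$$
The corresponding stable vector is a linear image of $2q$ independent scalar stable variables.

**Theorem 3.2.** *If $\alpha\le1/(44q^3\log(1/\eta))$, the depth norm of the stable law defined by (3.1) has distortion at most $1+\eta$.*

The next result shows that heavy tails are unavoidable, whether or not $F$ is stable.

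**Theorem 3.3.** *Let $\eta\ge0$. If a depth norm of order $\alpha$ has distortion at most $1+\eta$, then*
$$2^\alpha\{1-(3/4)^q\}\le1+(q+1)(q\eta)^\alpha.\tag{3.2}$$
*The supremum $\alpha^*(q,\eta)$ of all such orders satisfies*
$$\frac{2^{1-q}}{\sqrt{q+1}}\le\alpha^*(q,0)\le-\log_2\{1-(3/4)^q\}$$
*and, for $0<\eta\le1/2$,*
$$\frac1{44q^3\log(1/\eta)}\le\alpha^*(q,\eta)\le\max\Big\{6(3/4)^q,\ \frac q{\log(1/\eta)}\Big\}.$$

The gene network example of Majumdar and Chatterjee has $q=18$. There, a reference distribution with exact $l_1$ contours cannot have a moment of order $0.0082$. For $q=60$, as in their simulations, it cannot have one of order $5\times10^{-8}$.

### 3.3 Sign-invariant penalties

The direction in which a response is coded is usually arbitrary. This suggests a further requirement, which is much weaker than spherical symmetry.

(B3) $\|b\|$ is unchanged when the signs of the entries of $b$ are changed.

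Let $|b|_{(1)}\ge|b|_{(2)}\ge\cdots$ be the ordered absolute entries of $b$, continued by zeros. Throughout, $m=\lceil\log(1/\alpha)\rceil$.

**Theorem 3.4.** *Every depth norm of order $\alpha$ that satisfies (B3) and $\max_i\|e_i\|=1$ obeys*
$$\|b\|\le C\Big(\|b\|_2+\sum_{i=1}^m|b|_{(i)}\Big)\quad\text{for all }b.\tag{3.3}$$
*The infimum of the distortions of these norms is $\asymp1+q/(\sqrt q+m)$.*

Thus a sign-invariant depth norm can act like the lasso on only about $\log(1/\alpha)$ entries at a time. Bounded distortion requires $\alpha\le e^{-\Omega(q)}$ under (B3), whereas $\alpha\asymp q^{-3}$ suffices without it.

*Remark.* The theorem applies to the sparse group lasso norm $(1-a)\|b\|_2+a\|b\|_1$. Taking $b=(1,\dots,1)$ shows that if $a\ge2C/\sqrt q$, this can be a depth norm of order $\alpha$ only when $m\ge aq/(2C)$.

## 4 Orthogonal design and independent responses

### 4.1 Thresholding rules

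Suppose that $X^TX=I_p$ and that the entries of $E$ are independent standard normal. Problem (1.1) then separates over rows. For each row we observe $z=b_0+g$ with $g\sim\mathcal N_q(0,I)$. Define
$$\hat b_\tau=\arg\min_b\Big\{\tfrac12\|z-b\|_2^2+\tau\|b\|\Big\},\qquad\tau\ge0.$$

Under (B1), every LARN iterate has this form. So does every global minimizer $\hat b$ of the nonconvex problem: it is the projection of $z$ on the ball of radius $\|\hat b\|$, and hence equals $\hat b_\tau$ for $\tau=\|z-\hat b\|_*$.

We consider a predictor that affects one response only, and define the ideally tuned risk
$$\mathcal R(t)=\max_{b_0\in\{te_1,\dots,te_q\}}\mathbb E\inf_{\tau\ge0}\|\hat b_\tau-b_0\|_2^2,\qquad t>0.$$
A lower bound on $\mathcal R$ covers all inverse depth transformations and all data-driven choices of $\lambda$. For comparison, least squares has risk $q$, and soft thresholding achieves about $2\log q$ (Donoho and Johnstone, 1994).

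### 4.2 Optimal risk

**Theorem 4.1.** *(1) For every $t\ge\sqrt q$, the infimum of $\mathcal R(t)$ over depth norms of order $\alpha$ satisfying (B3) is*
$$\asymp\ \log q+\frac{q^2}{q+m^2}.$$

*(2) Scale the norm of Theorem 3.2 to lie between $\|\cdot\|_1$ and $(1+\eta)\|\cdot\|_1$, and take $\tau=\sqrt{2\log q}$. For every $b_0=te_i$ with $|t|\le1/\eta$,*
$$\mathbb E\|\hat b_\tau-b_0\|_2^2\le\big(1+\sqrt{2\log q}\big)^2+1.$$

A sign-invariant depth norm therefore has risk $o(q)$ only if $\log(1/\alpha)/\sqrt q\to\infty$. To match the lasso rate it needs $\log(1/\alpha)\ge cq/\sqrt{\log q}$ for large $q$.

For a direct comparison, take $\eta=1/q$, $\alpha=1/(45q^3\log q)$ and $\sqrt q\le t\le q$. Every sign-invariant depth norm of this order has risk at least $cq$. The law (3.1), with index $1/(44q^3\log q)$, has risk at most $(2+o(1))\log q$.

## 5 Conclusion

The reference distribution can make a halfspace depth penalty select entries within rows. For the exact lasso, and for sign-invariant approximations of bounded distortion, the price is an exponentially small tail index. This supports the separate thresholding step in LARN. A slight dependence on signs reduces the price to a polynomial one.

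We have not determined the base of the exponential in $\alpha^*(q,0)$, which lies between $1/2$ and $3/4$, or the best dependence on $q$ in Theorem 3.2. Our impossibility results concern halfspace depth under (B1). They do not cover contours whose shape changes with the level.

# Supplementary Material

## A Proofs

### Proof of Lemma 2.1

In (1), $u^TW/\Phi(u)^{1/\alpha}$ has distribution function $G_\alpha$. Hence
$$D(b,F)=\inf_{u\ne0}\{1-G_\alpha(u^Tb/\Phi(u)^{1/\alpha})\}=1-G_\alpha(\|b\|).$$

For (2), fix $t>0$. Given $u\ne0$, some point of norm $t$ has inner product $t\|u\|_*$ with $u$. Therefore
$$\mathbb P(u^TW\ge t\|u\|_*)\ge\psi(t).\tag{A.1}$$

Let $x$ be the gradient of the norm at a point $b$, so that $\|x\|_*=1$. Take $\psi(t)<\delta<\psi(0)$. By convexity and (B1), the set $K=\{D\ge\delta\}$ is a closed ball of some radius $t'\in(0,t)$. Put $z=t'b/\|b\|$ and $z_n=(1+1/n)z$.

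Since $z_n\notin K$, there are halfspaces $H_n=\{y:u_n^T(y-z_n)\ge0\}$ with $\|u_n\|_*=1$ and $F(H_n)<\delta$. Every point of $H_n$ has depth below $\delta$, so $H_n$ misses $K$. Every limit point of $(u_n)$ is therefore a subgradient of the norm at $z$, which forces $u_n\to x$. Fatou's lemma gives $\mathbb P(x^TW>t')\le\delta$, and hence $\mathbb P(x^TW\ge t)\le\delta$. Letting $\delta\downarrow\psi(t)$ shows that (A.1) is an equality for $u=x$. The same holds for $-x$.

Integrate (A.1), for $u$ and $-u$, against $\alpha t^{\alpha-1}dt$. This gives
$$\mathbb E|u^TW|^\alpha\ge I\|u\|_*^\alpha,\qquad I=2\int_0^\infty\alpha t^{\alpha-1}\psi(t)\,dt,$$
with equality at gradients. We have $I>0$ by (B1) and $I<\infty$ by (B2). Set $\Phi(u)=\mathbb E|u^TW|^\alpha/I$. Then (2.1) holds wherever the norm is differentiable, and hence everywhere by continuity. ∎

### Proof of Theorem 3.1

Let $V=\operatorname{conv}\{\pm v_j\}$ be the dual unit ball. After discarding redundant $v_j$, we may assume that all lie on $\partial V$. By John's theorem and a linear change of variables, we may also assume that
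$$\|u\|_*\le\|u\|_2\le\sqrt q\,\|u\|_*.$$

Let $d_j(u)$ be the Euclidean distance from $u$ to the line $\mathbb Rv_j$. For a probability vector $w$, put $\Phi_w=\sum_jw_jd_j^\alpha$. This has the integral form in Lemma 2.1, because $d_j(u)^\alpha$ is a constant multiple of $\mathbb E|u^T\theta|^\alpha$ for $\theta$ standard Gaussian on $v_j^\perp$.

We first show that
$$\Phi_w(u)\ge\min_{j:\,w_j>0}\Phi_w(v_j)\quad\text{for all }u\in\partial V.\tag{A.2}$$
If $d_j(u)=0$ for some $j$ with $w_j>0$, then $u=\pm v_j$ and (A.2) is clear. Otherwise choose $j$ in the support of $w$ to maximize $w_jd_j(u)^{\alpha-1}$.

Changing the sign of $u$ if necessary, write $u=tv_j+r$ with $t\ge0$ and $r\perp v_j$. Then $|1-t|\le\|r\|_*\le d_j(u)$, so
$$\|u-v_j\|_2\le\sqrt{q+1}\,d_j(u).$$
Each $d_i$ is 1-Lipschitz and $s\mapsto s^\alpha$ is concave. Summing over the support of $w$,
$$\begin{aligned}\Phi_w(v_j)-\Phi_w(u)&\le-w_jd_j(u)^\alpha+\alpha\sqrt{q+1}\,d_j(u)\sum_{i\ne j}w_id_i(u)^{\alpha-1}\\&\le w_jd_j(u)^\alpha\big(\alpha N\sqrt{q+1}-1\big)\le0.\end{aligned}$$
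This proves (A.2).

Now map $w$ to the set of probability vectors supported on $\arg\max_j\Phi_w(v_j)$. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $w$.

Let $M=\max_j\Phi_w(v_j)$. It is positive because the $v_j$ are not all parallel. By (A.2), $\Phi_w\ge M$ on $\partial V$. Thus $\Phi=\Phi_w/M$ satisfies
$$\{\pm v_j\}\subset\{\Phi\le1\}\subset V,$$
and Lemma 2.1(1) completes the proof. ∎

### Proof of Theorem 3.2

We use one linear constraint on a polynomial to control the possible sets of its roots. A similar device appears in the hardness proof of Khachiyan (1995).

The map $u\mapsto f_u$ is a linear bijection onto the polynomials $\sum_{j=0}^qc_jx^j$ with $c_0=P_qc_q$. Call the $2q$ numbers $\pm a_i$ *nodes*, and write $\phi=\Phi^{1/\alpha}$. A non-zero $f_u$ vanishes at no more than $q$ nodes, so $\phi(u)>0$ for $u\ne0$.

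*Reduction to rays.* The hyperplanes $f_u(\pm a_i)=0$ divide $\mathbb R^q$ into pointed polyhedral cones. On each cone the signs of the $f_u(\pm a_i)$ are fixed, so $\phi$ is superadditive there by the reverse Minkowski inequality. Write $u=\sum_lr_l$ with the $r_l$ on extreme rays of its cone. Then $\phi(u)\ge\sum_l\phi(r_l)$, and (2.1) becomes
$$\|b\|=\max_r\ r^Tb/\phi(r),\tag{A.3}$$
where $r$ runs over the extreme rays of all the cones. On such a ray, $f_r$ vanishes at $q$ or $q-1$ nodes.

*Polynomials vanishing at $q$ nodes.* If $S$ is the set of these nodes, the constraint $c_0=P_qc_q$ reads $\prod_{s\in S}(-s)=a_1\cdots a_q$. By unique factorization, $S$ contains exactly one of each pair $\pm a_i$. Up to a scalar, these polynomials are therefore precisely
$$f_u(x)=\prod_{j=1}^q(1+s_jx/a_j),\qquad s_j=\pm1,\quad s_1\cdots s_q=1.$$

Put $v_j=s_1\cdots s_j$. As the $s_j$ vary, $\pm v$ runs through all sign vectors. In the expansion of $u_j=P_jc_j$, the index set $\{1,\dots,j\}$ contributes $v_j$. Any other set $i_1<\dots<i_j$ contributes at most $Q^{-k}$ in absolute value, where $k=\sum_l(i_l-l)\ge1$. The numbers $i_l-l$ form a partition of $k$, and $k$ has at most $2^{k-1}$ partitions. Hence
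$$\|u-v\|_\infty\le\sum_{k\ge1}2^{k-1}Q^{-k}=\frac1{Q-2}.$$

The $q$ non-zero values at the nodes satisfy
$$\frac{|f_u(s_ia_i)|}{2M_i}=\prod_{j<i}\Big(1+s_is_j\frac{a_j}{a_i}\Big)\prod_{j>i}\Big(1+s_is_j\frac{a_i}{a_j}\Big).$$
The ratios on the right sum to at most $\gamma=2/(Q-1)$. So each of these values, and hence $\phi(u)$, lies in $[1-\gamma,(1-\gamma)^{-1}]$. Since $Q\ge20$,
$$\Big\|\frac u{\phi(u)}-v\Big\|_\infty\le\frac{Q-1}{(Q-2)(Q-3)}+\frac2{Q-3}\le\frac4Q.\tag{A.4}$$

*Polynomials vanishing at exactly $q-1$ nodes.* Let $S$ be the set of these nodes. Up to a scalar, the constraint forces
$$f_u(x)=\Big(x\prod_{s\in S}(-s)+P_q\Big)\prod_{s\in S}(x-s).$$
This polynomial has integer coefficients, so its other $q+1$ values at the nodes have modulus at least one. Moreover
$$\|u\|_\infty\le a_q^q\cdot2a_q^q\cdot(2a_q)^{q-1},\qquad M_i\le a_q^{q-1},\qquad 2a_q\le(2Q)^q.$$
Thus $4M_i\|u\|_\infty\le(2a_q)^{4q}\le H$, where $H=(2Q)^{4q^2}$, and
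$$\Phi(u)\ge(1+1/q)\,(2\|u\|_\infty/H)^\alpha.$$
Now $\log(2Q)\le\log(21/\eta)\le5.4\log(1/\eta)$. The assumption on $\alpha$ gives $\alpha\log H\le1/(2q)\le\log(1+1/q)$. Hence $\|u/\phi(u)\|_\infty\le1/2$.

Combining the two cases in (A.3), and using (A.4) with $\pm v$ a sign vector of $b$, we obtain
$$(1-4/Q)\|b\|_1\le\|b\|\le(1+4/Q)\|b\|_1.$$
The distortion is at most $1+8/(Q-4)\le1+10/Q\le1+\eta$. ∎

### Proof of Theorem 3.3

Scale the norm so that $\|b\|_1/(1+\eta)\le\|b\|\le\|b\|_1$. Then $\|u\|_\infty\le\|u\|_*\le(1+\eta)\|u\|_\infty$. Take $\Phi$ from Lemma 2.1(2).

By (2.1), the dual ball is the convex hull of $\{\Phi\le1\}$. Since $\Phi$ is subadditive, Carathéodory's theorem gives $\Phi(u)\le(q+1)\|u\|_*^\alpha$.

For a sign vector $v$, choose $u$ with $\Phi(u)\le1$ and $u^Tv=\|v\|\ge q/(1+\eta)$. As $\|u\|_\infty\le1$, we have $\|v-u\|_1=q-u^Tv\le q\eta/(1+\eta)$. Hence $\|v-u\|_*\le q\eta$ and
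$$\Phi(v)\le1+(q+1)(q\eta)^\alpha.\tag{A.5}$$

We now compare a random walk with a lazy one, an idea from Kahn et al. (1995) and Tao and Vu (2007). Let $\varepsilon$ be a uniform sign vector. Let $\xi$ have independent entries equal to $2,0,-2$ with probabilities $1/8,3/4,1/8$. For every $\theta$,
$$\mathbb E\cos(\varepsilon^T\theta)=\prod_i\cos\theta_i\le\prod_i\frac{1+\cos^2\theta_i}2=\mathbb E\cos(\xi^T\theta).$$
Since $|y|^\alpha$ is a constant multiple of $\int_0^\infty(1-\cos ty)\,t^{-1-\alpha}dt$, it follows that $\mathbb E|\xi^T\theta|^\alpha\le\mathbb E|\varepsilon^T\theta|^\alpha$. Averaging over $\theta=W$ gives
$$2^\alpha\{1-(3/4)^q\}=\mathbb E\|\xi\|_\infty^\alpha\le\mathbb E\Phi(\xi)\le\mathbb E\Phi(\varepsilon).$$
With (A.5), this proves (3.2) and the upper bound on $\alpha^*(q,0)$.

Suppose now that $0<\eta\le1/2$ and $\alpha>6(3/4)^q$. The left side of (3.2) is at least
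$$1+\alpha\log2-2(3/4)^q\ge1+2(3/4)^q.$$
Hence $\eta^\alpha\ge2(3/4)^q/(q(q+1))\ge(3/8)^q\ge e^{-q}$, that is, $\alpha\le q/\log(1/\eta)$.

The lower bounds on $\alpha^*$ follow from Theorems 3.1 and 3.2. ∎

### Proof of Theorem 3.4

We begin with a lemma. For small $\alpha$ the best constant in Khintchine's inequality is $2^{1/2-1/\alpha}$ (Haagerup, 1981), which is too small for our purpose. The following substitute has constants independent of $\alpha$.

For $y\in\mathbb R^q$, let $S=\sum_i\varepsilon_iy_i$ and $S_\mu=\sum_i\delta_i\varepsilon_iy_i$. Here the $\varepsilon_i$ are uniform signs, the $\delta_i$ are Bernoulli$(\mu)$, and all are independent.

**Lemma A.1.** *There are absolute constants $c_0,\mu_0\in(0,1)$ and $C_0\ge1$, with $C_0\sqrt{\mu_0}\le1/2$, such that the following holds. Let $0<\alpha<1$, $0<\mu\le\mu_0$ and $w=C_0\sqrt\mu$. Let $\pi$ be a probability vector with $\max_i\pi_i\le\mu/2$. Then*
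$$\mathbb E|S|^\alpha\ge c_0^\alpha\Big[(1-w)\sum_{i:\pi_i>0}\pi_i\Big(\frac{|y_i|}{\sqrt{\pi_i}}\Big)^\alpha+w\,\mathbb E|S_\mu|^\alpha\Big].$$

*Proof of Lemma A.1.* Put $A=\sum_i\min(1,y_i^2)$ and $H=\mathbb E\min(1,S^2)$.

*Step 1: three estimates.* We claim that, for an absolute $C_0\ge1$ and all $\mu\le1/32$,
$$H\ge\tfrac12(1-e^{-A/28}),\tag{A.6}$$
$$\mathbb P(|S|\le1)\le C_0/\sqrt A,\tag{A.7}$$
$$\mathbb P(|S|\le1)\le C_0\sqrt\mu\;\mathbb P(|S_\mu|\le1)\quad\text{if }A\ge1/\mu.\tag{A.8}$$
The last two are estimates in the manner of Kesten (1969) and Halász (1977). We include their proofs.

Let $\rho(t)=\{\sum_i(1-\cos ty_i)\}^{1/2}$. This is $2^{-1/2}$ times the Euclidean norm of $(e^{\mathrm ity_j}-1)_j$, so $\rho(t-t')\ge|\rho(t)-\rho(t')|$. Also
$$|\mathbb Ee^{\mathrm itS/2}|\le e^{-\rho(t)^2/4},\qquad\mathbb Ee^{\mathrm itS_\mu}\ge e^{-2\mu\rho(t)^2},\qquad\int_0^1\rho(t)^2dt\ge A/7.$$
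These follow respectively from $|\cos x|\le e^{-(\sin^2x)/2}$, from $1-x\ge e^{-2x}$ on $[0,1/2]$, and from $1-(\sin x)/x\ge\min(1,x^2)/7$.

Choose $t\in[0,1]$ with $\rho(t)^2\ge A/7$. Then $2H\ge1-\mathbb E\cos(tS/2)$, which gives (A.6).

Next let $0<R\le\sqrt{A/7}$. For each integer $k\in[0,R]$, choose $t_k\in[0,1]$ with $\rho(t_k)=k$. Translating by $t_k$,
$$\int_{-1}^1e^{-\rho(t)^2/4}dt\le\int_{-2}^2e^{-(\rho(t)-k)^2/4}dt.$$
There are more than $R$ such integers, and the sum of the integrands on the right is at most $7e^{-(\rho(t)-R)_+^2/8}$. The inequality of Esseen (1966) states that $\mathbb P(|S|\le1)\le C\int_{-1/2}^{1/2}|\mathbb Ee^{\mathrm itS}|\,dt$. Hence
$$\mathbb P(|S|\le1)\le\frac CR\int_{-2}^2e^{-(\rho(t)-R)_+^2/8}\,dt.$$

Taking $R=\sqrt{A/7}$ gives (A.7). For (A.8), take $R=(7\mu)^{-1/2}$. Then $2\mu\rho^2\le1+(\rho-R)_+^2/8$, so the integrand is at most $e\,\mathbb Ee^{\mathrm itS_\mu}$. This characteristic function is non-negative. The triangle function $(1-|x|)_+$ is the Fourier transform of a positive multiple of $(1-\cos t)/t^2$. Therefore
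$$\mathbb P(|S_\mu|\le1)\ge\mathbb E(1-|S_\mu|)_+\ge c\int_{-2}^2\mathbb Ee^{\mathrm itS_\mu}dt,$$
which proves (A.8).

*Step 2: an inequality at one scale.* Set $A_0=16C_0^2$. By (A.6), there is an absolute $c_1>0$ with $H\ge c_1A$ whenever $A\le A_0$. Fix $L=\max(6C_0,\sqrt{2/c_1})$ and $\mu_0=L^{-2}$. Let $Z$ take the value $|y_i|/\sqrt{\pi_i}$ with probability $\pi_i$, and put $J=\mathbb E(1-L/Z)_+$. We claim that
$$H\ge(1-w)J+w\,\mathbb P(|S_\mu|>1).\tag{A.9}$$

Note first that $\mathbb P(Z>s)\le A/s^2$ for $0<s\le\sqrt{2/\mu}$. Indeed, every index contributing to this event has $\min(1,y_i^2)\ge s^2\pi_i$. There are three cases.

If $A\le A_0$, then $J\le\mathbb P(Z>L)\le A/L^2$. A union bound over the indices with $|y_i|>1$, and Chebyshev's inequality for the others, give $\mathbb P(|S_\mu|>1)\le\mu A\le A/L^2$. The right side of (A.9) is therefore at most $c_1A$.

If $A_0<A<1/\mu$, then $\mathbb P(Z\le\sqrt{2A})\ge1/2$. Hence, by (A.7),
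$$(1-w)(1-J)\ge\tfrac14\min\big(1,L/\sqrt{2A}\big)\ge C_0/\sqrt A\ge1-H.$$
This gives $H\ge(1-w)J+w$, which implies (A.9).

If $A\ge1/\mu$, then (A.8) gives $H\ge1-w\,\mathbb P(|S_\mu|\le1)$. This implies (A.9) because $J\le1$.

*Step 3: integration over scales.* Apply (A.9) to $y/r$ and integrate against $\alpha r^{\alpha-1}dr$ on $(0,\infty)$. The result is
$$\frac2{2-\alpha}\,\mathbb E|S|^\alpha\ge\frac{1-w}{(1+\alpha)L^\alpha}\,\mathbb EZ^\alpha+w\,\mathbb E|S_\mu|^\alpha.$$
Since $2/(2-\alpha)\le2^\alpha$ and $1+\alpha\le e^\alpha$, the lemma holds with $c_0=1/(2eL)$. ∎

*The bound (3.3).* By continuity we may assume that the norm is differentiable at $b$. Let $x$ be its gradient, so that $\|b\|=x^Tb$. By (B3), every sign change of $x$ is also a gradient. Lemma 2.1(2) and $\|e_i\|\le1$ give
$$\Phi\big((\varepsilon_ix_i)_i\big)=1,\qquad\Phi(u)\ge\|u\|_\infty^\alpha,\qquad\|x\|_\infty\le1.$$

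Let $K=\max(e^4/c_0^2,\sqrt{2/\mu_0})$. If $\|x\|_2\le K$, then (3.3) holds. Otherwise choose $s_0\in(0,1)$ so that the numbers $\pi_i=\min(|x_i|,s_0)^2/K^2$ sum to one.

Fix $s\in[s_0,1]$, and put $n(s)=\#\{i:|x_i|>s\}$ and $\mu=\mu_0\sqrt s$. Then $\pi_i\le s^2/K^2\le\mu/2$ and $w\le s^{1/4}/2$. Apply Lemma A.1 to $y_i=x_iW_i$ and average over $W$. Since $|x_i|/\sqrt{\pi_i}\ge K$ whenever $\pi_i>0$, we obtain
$$1\ge c_0^\alpha\big[(1-w)K^\alpha+ws^\alpha(1-e^{-\mu n(s)})\big]\ge\big(c_0K^{1-w}s^w\big)^\alpha-e^{-\mu n(s)}.$$
The second step uses the inequality between arithmetic and geometric means.

Now $c_0K^{1-w}\ge e^2$, and $s^w\ge e^{-1}$ because $s^{1/4}\log(1/s)\le4/e$. Hence $e^{-\mu n(s)}\ge e^\alpha-1\ge\alpha$, which gives $n(s)\le m/(\mu_0\sqrt s)$. Integrating,
$$\sum_i(|x_i|-s_0)_+=\int_{s_0}^1n(s)\,ds\le2m/\mu_0.$$
Truncation at $s_0$ thus gives $x=x'+x''$ with $\|x'\|_2=K$, $\|x''\|_\infty\le1$ and $\|x''\|_1\le2m/\mu_0$. Therefore
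$$x^Tb\le K\|b\|_2+\frac2{\mu_0}\sum_{i\le m}|b|_{(i)},$$
which is (3.3). Comparing $b=(1,\dots,1)$ with a coordinate vector of norm one gives the lower bound on the distortion.

*The matching construction.* Let $C_1\ge4$ be a sufficiently large absolute constant. If $m<C_1\sqrt q$, take $F$ standard Gaussian. Its depth norm is Euclidean, with distortion $\sqrt q$.

Otherwise put $k=m/4$. Define the *cost* of a non-empty set $T=\{t_1<\dots<t_r\}\subset\{1,\dots,q\}$ as $\sum_{j=2}^r\sqrt{t_j-t_{j-1}}$. Let $\mathcal T$ consist of the sets of cost at most $k$, and define
$$\|b\|_{[k]}=\max_{i\le q}\ \max_{T\in\mathcal T}\sum_{j\in T\cup\{i\}}|b_j|.$$
This norm satisfies (B3) and is at most $\|b\|_1$. Since $\sum_{l\ge1}e^{-3\sqrt l}\le2/9$,
$$\sum_{T\in\mathcal T}2^{|T|}\le e^{3k}\sum_{T\neq\emptyset}2^{|T|}e^{-3\,\mathrm{cost}(T)}\le2qe^{3k}\sum_{r\ge0}(4/9)^r\le4qe^{3k}.$$
So Theorem 3.1 applies with $N\le4q^2e^{3k}$. For $C_1$ large, $N\sqrt{q+1}\le e^{m-1}<1/\alpha$. The norm is then realized by a stable law of index greater than $\alpha$, and has order $\alpha$.

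By the Cauchy–Schwarz inequality, a non-empty set $S$ has cost at most $\sqrt{q|S|}$. Cut it greedily from the left into members of $\mathcal T$. Each piece but the last, together with the following gap, has cost greater than $k$. Hence
$$\sum_{j\in S}|b_j|\le\Big(1+\frac{\sqrt{q|S|}}k\Big)\max_{T\in\mathcal T}\sum_{j\in T}|b_j|.\tag{A.10}$$
Taking $S=\{1,\dots,q\}$ bounds the distortion by $1+4q/m$. ∎

### Proof of Theorem 4.1

Write $h=\hat b_\tau-b_0$. The optimality condition says that $g-h$ is $\tau$ times a subgradient of the norm at $\hat b_\tau$.

*Lower bound in (1).* Scale the norm so that $\max_j\|e_j\|=\|e_i\|=1$, and take $b_0=te_i$. By (3.3) applied to sign vectors,
$$\|u\|_*\ge\nu(u):=\max\Big\{\|u\|_\infty,\ \frac{c\|u\|_1}{\sqrt q+m}\Big\}.$$
We may take $c\le1$, so that $\nu$ is a norm bounded by $\|\cdot\|_2$.

Suppose first that $\|h\|_2\le t/2$. By (B3), $\|\hat b_\tau\|\ge|t+h_i|\ge t/2$. The optimality condition then gives
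$$\frac t2\{\nu(g)-\|h\|_2\}\le\|g-h\|_*\|\hat b_\tau\|=(g-h)^T(te_i+h)\le tg_i+t\|h\|_2+\|g\|_2\|h\|_2.$$
As $t\ge\sqrt q$, it follows that
$$\nu(g)-2g_i\le\|h\|_2\big(3+6\|g\|_2/\sqrt q\big).$$
This also holds when $\|h\|_2>t/2$, since the right side is then at least $3\|g\|_2$. It therefore holds for all $\tau$. Take the infimum over $\tau$, then expectations, and apply the Cauchy–Schwarz inequality:
$$9\sqrt{\mathcal R(t)}\ge\mathbb E\nu(g)\ge c\Big(\sqrt{\log q}+\frac q{\sqrt q+m}\Big).$$

*A general upper bound.* We use a version of the usual subdifferential bound for proximal denoising (Oymak and Hassibi, 2016). If $\|u\|_*\le1$, optimality gives
$$\tau\|b_0\|\ge\tau\|\hat b_\tau\|-(g-h)^Th\ge\tau u^Tb_0-(g-\tau u)^Th+\|h\|_2^2.$$
Consequently
$$\|h\|_2^2\le\|g-\tau u\|_2^2+2\tau(\|b_0\|-u^Tb_0).\tag{A.11}$$

*Upper bound in (1).* If $m<C_1\sqrt q$, the Euclidean norm with $\tau=0$ has risk $q$, which suffices. Otherwise use the norm $\|\cdot\|_{[k]}$ with $k=m/4$. Put
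$$\tau=\|g\|_\infty+\frac1k\int_0^\infty\sqrt{q\,\#\{j:|g_j|>s\}}\ ds.$$
Apply (A.10) to the level sets of $|g|$ and integrate. For every $b$, this gives
$$\sum_j|g_jb_j|\le\tau\max_{T\in\mathcal T}\sum_{j\in T}|b_j|.$$

Let $b_0=te_i$, and define $u_i=1$ and $u_j=g_j/\tau$ for $j\ne i$. The last display, applied to $b$ with its $i$-th entry set to zero, shows that $u^Tb\le\|b\|_{[k]}$. Also $u^Tb_0=\|b_0\|_{[k]}$. By (A.11), $\|h\|_2\le|g_i-\tau|$.

Minkowski's inequality and $\mathbb P(|g_1|>s)\le e^{-s^2/2}$ give
$$(\mathbb E\tau^2)^{1/2}\le C\sqrt{\log q}+\frac qk\int_0^\infty e^{-s^2/4}ds.$$
Hence $\mathcal R(t)\le C(\log q+q^2/m^2)$, as required.

*Part (2).* By symmetry assume $t\ge0$. With the stated scaling, the dual ball contains $[-1,1]^q$. Take $u_i=1$, and for $j\ne i$ let $u_j$ be $g_j/\tau$ truncated to $[-1,1]$. Then $\|b_0\|-u^Tb_0\le\eta t\le1$. Since $\mathbb E(|g_1|-\tau)_+^2\le e^{-\tau^2/2}=1/q$, inequality (A.11) gives
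$$\mathbb E\|h\|_2^2\le(1+\tau^2)+1+2\tau=(1+\tau)^2+1.\qquad∎$$
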